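# Auditing the Distance to Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk scores are increasingly required to be unbiased, or calibrated, on many overlapping groups at once. A natural measure of compliance is the amount by which the scores must change to meet the requirement exactly. Derhake, Devic, Hansen, Liu and Sharan asked when such distances can be audited efficiently, and they left the distance to multiaccuracy as an open problem. In this paper, we settle this problem for every collection of groups, using a Wasserstein projection that moves scores but keeps labels and group memberships fixed. For $k$ groups and accuracy $\varepsilon$, the sample complexity is $\kappa/\varepsilon^2$ up to a factor $O(k\log(2\kappa))$, where $\kappa$ is an explicit condition number of the collection. The auditor solves one linear program. Two demographic attributes can be audited with polynomially many samples, three need exponentially many, and the worst case is $k^{(1/2+o(1))k}/\varepsilon^2$. The same bounds hold, up to logarithms, for the Wasserstein distance to multicalibration. In contrast, for every collection, a predictor can be post-processed to within $\varepsilon$ of exact multicalibration in this distance, with time and samples polynomial in $k$ and $1/\varepsilon$.

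## 1. Introduction

Predicted probabilities guide decisions about loans, medical care and bail. Those who act on such a prediction take it at face value, so it should be correct on average in every population to which it is applied. These populations overlap, because each person has an age, a gender and a place of residence. Multiaccuracy and multicalibration [11, 13] formalize this demand. The first asks that a predictor be unbiased on each of $k$ given groups, and the second that it be calibrated on each of them.

A trained predictor rarely meets either condition exactly, and an auditor must report how far off it is. The usual report is the largest violation over the groups. This number can mislead, because correcting one group disturbs the groups that intersect it. Derhake et al. [6] therefore studied the $L_1$ distance to the nearest predictor that satisfies all the constraints together. They showed that the distance to multiaccuracy can exceed the largest violation by a factor exponential in $k$. They computed this distance from exact population quantities, and they "leave open the question of statistically and computationally feasible auditing" of it. More broadly, they ask when distances to multi-group calibration can be audited efficiently.

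Our approach comes from Taskesen, Blanchet, Kuhn and Nguyen [17], who test the equalized odds of a logistic classifier. They project the empirical distribution onto the set of fair distributions, under a transport cost that forbids any change of label or sensitive attribute. Duality then splits the projection into one scalar problem per observation. We apply this construction to scores. In our setting the dual integrand never exceeds one, although it can be very negative. Its negative tail determines the cost of measuring the distance. Its upper bound makes it cheap to drive the distance down.

**Contributions.** Our results concern both tasks.

1. We attach a number $\kappa$ to each collection of groups. Estimating the distance to multiaccuracy within $\varepsilon$ requires $\Omega(\kappa/\varepsilon^2)$ samples, and a linear program succeeds with $O(k\kappa\log(2\kappa)/\varepsilon^2)$ samples. Efficient auditing is thus possible exactly when $\kappa$ is polynomial in $k$.
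2. We prove the same characterization, up to logarithms, for the Wasserstein distance to multicalibration. If the feature distribution has no atoms, $\kappa$ also decides whether the original distance to multicalibration of [6] can be tested efficiently.
3. We give a post-processing algorithm that makes the distance to multiaccuracy and the Wasserstein distance to multicalibration at most $\varepsilon$. Its cost is polynomial in $k$ and $1/\varepsilon$ and does not depend on $\kappa$.

Section 2 states the problem and reviews earlier work. Section 3 introduces the projection and the number $\kappa$. Sections 4 and 5 treat multiaccuracy and multicalibration, Section 6 presents the post-processing algorithm, and Section 7 discusses limitations. The proofs are in Appendix A, and the published results that they use are collected in Appendix B.

## 2. Auditing Framework for Multi-Group Fairness and Literature Review

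Let $X\in\mathcal X$ be a feature vector and $Y\in\{0,1\}$ a label. We are given groups $C_1,\dots,C_k\subseteq\mathcal X$, not all empty. The *pattern* of a point is $a(x)=(\mathbb 1_{C_1}(x),\dots,\mathbb 1_{C_k}(x))$, and $\mathcal A=a(\mathcal X)\subseteq\{0,1\}^k$ is the set of patterns that occur. A predictor is a function $f:\mathcal X\to[0,1]$. All sets and functions are measurable. We write $S=f(X)$ for the score, $A=a(X)$ for the pattern, and $\mathbb P$ for the law of $(S,A,Y)$.

**Definition 2.1 (Multiaccuracy and multicalibration [11, 13]).** The predictor $f$ is multiaccurate if $\mathbb E[(Y-S)A]=0$. It is multicalibrated if $\mathbb E[(Y-S)A\mid S]=0$ almost surely.

**Definition 2.2 (Distances [6]).** The distance to multiaccuracy $\mathrm{dMA}(f)$ is the infimum of $\mathbb E|f(X)-g(X)|$ over multiaccurate predictors $g$. The distance to multicalibration $\mathrm{dMC}(f)$ is the same infimum over multicalibrated predictors.

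An auditor knows $f$ and the groups, and it observes $N$ independent copies of $(X,Y)$. The *sample complexity* of a distance is the least $N$ for which some auditor estimates it within $\varepsilon$ with probability at least $2/3$, for every $f$ and every law of $(X,Y)$.

Błasiok et al. [3] introduced the distance to calibration for a single group. They also introduced its relaxation, the lower distance, which is an earth mover's distance; see [10]. Qiao [15] studied the hardness of the unrelaxed distance. Multi-group distances appear in Dwork et al. [7] and are developed in [6], the closest earlier work. That paper shows that $\mathrm{dMC}$ is discontinuous on finite domains and cannot be audited there. It proposes to require calibration on all intersections of groups instead, which restores continuity but can involve $2^k$ cells. The sample complexity of attaining a small *worst-group* error is determined in [4]. By [6], such a guarantee does not imply a small distance.

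**Literature related to projections and condition numbers.** Inference by Wasserstein projection onto moment constraints goes back to Blanchet, Kang and Murthy [2]. Both [2] and [17] derive limit laws under the null hypothesis for a fixed set of constraints. We need finite-sample bounds that are uniform over distributions and explicit in the constraints. Our number $\kappa$ is an $\ell_1$ version of the circuit imbalance measure of linear programming [8], and Lemma 3.4 is a proximity bound in the tradition of Hoffman [12].

## 3. Wasserstein Projection Framework for Multi-Group Audits

Among the distributions on $[0,1]\times\mathcal A\times\{0,1\}$, consider the convex sets
$$
\mathcal F^{\rm acc}=\{\mathbb Q:\mathbb E_{\mathbb Q}[(Y-S)A]=0\},\qquad
\mathcal F^{\rm cal}=\{\mathbb Q:\mathbb E_{\mathbb Q}[(Y-S)A\mid S]=0\}.
$$
As in [17], we give an infinite cost to any change of pattern or label. Moving a score from $s$ to $s'$ costs $|s-s'|$. Let $\mathbb W$ be the resulting type-1 Wasserstein distance, and define
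$$
\mathcal R^{\rm acc}(\mathbb P)=\inf_{\mathbb Q\in\mathcal F^{\rm acc}}\mathbb W(\mathbb P,\mathbb Q),\qquad
\mathcal R^{\rm cal}(\mathbb P)=\inf_{\mathbb Q\in\mathcal F^{\rm cal}}\mathbb W(\mathbb P,\mathbb Q).
$$
A transport plan is thus a randomized rule that draws a new score $S'$ given $(S,A,Y)$, at cost $\mathbb E|S'-S|$. The plan $S'=Y$ is always feasible. When the only group is $\mathcal X$, the quantity $\mathcal R^{\rm cal}$ is the lower distance to calibration of [3].

**Lemma 3.1 (Projections and distances).** We have $\mathrm{dMA}(f)=\mathcal R^{\rm acc}(\mathbb P)\le\mathcal R^{\rm cal}(\mathbb P)\le\mathrm{dMC}(f)$.

The difficulty of an audit turns out to depend on the linear relations among the patterns.

**Definition 3.2 (Imbalance).** The imbalance of the collection is
$$
\kappa=\max\Big\{\sum_{j=1}^r|c_j|\ :\ a_0=\sum_{j=1}^rc_ja_j,\ \ a_0,\dots,a_r\in\mathcal A,\ \ a_1,\dots,a_r\text{ linearly independent}\Big\}.
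$$

Taking $a_0=a_1$ shows that $\kappa\ge1$.

**Proposition 3.3 (Values of the imbalance).**

1. If the matrix with columns $\mathcal A$ is totally unimodular, then $\kappa\le k$.
2. Suppose that the groups are the categories of three attributes, each with $q\ge2$ values, and that all combinations occur. Then $k=3q$ and $\kappa\ge2^{q-1}$.
3. Every collection has $\kappa\le k^{k/2+1}$. Some collections on only $k+1$ points have $\kappa=k^{(1/2+o(1))k}$.

The first case includes intervals of one ordered attribute. It also includes any union of two laminar families [16], and hence the categories of two attributes.

For $b\in\operatorname{span}\mathcal A$, let $\|b\|_{\mathcal A}=\min\{\sum_a|t_a|:b=\sum_at_aa\}$. The next lemma says that a total bias $b$ can be removed by discarding residuals of total size $\kappa\|b\|_{\mathcal A}$.

**Lemma 3.4 (Repair).** Let $z\in\mathbb R^{\mathcal A}$ and $b=\sum_az_aa$. There is $\theta\in[0,1]^{\mathcal A}$ with $\sum_a\theta_az_aa=b$ and $\sum_a\theta_a|z_a|\le\kappa\|b\|_{\mathcal A}$.

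**Notations.** We write $\hat{\mathbb P}^N$ for the empirical law of $(S,A,Y)$, and $\mathbb P\varphi$ for $\mathbb E_{\mathbb P}[\varphi]$. The letters $c,C$ denote positive universal constants, and $\varepsilon,\delta\in(0,1/2]$. The set
$$
\Gamma=\{\gamma\in\operatorname{span}\mathcal A:\ |\gamma^\top a|\le\kappa\text{ for all }a\in\mathcal A\}
$$
is compact and convex, and $\kappa\|b\|_{\mathcal A}=\max_{\gamma\in\Gamma}\gamma^\top b$ by linear programming duality.

## 4. Auditing the Distance to Multiaccuracy

### 4.1. Wasserstein Projection

For $\gamma\in\mathbb R^k$, define
$$
\psi^{\rm acc}_\gamma(s,a,y)=\min_{v\in[0,1]}\big\{|v-s|+(\gamma^\top a)(y-v)\big\}.
$$
The objective is piecewise linear in $v$, so the minimum is attained in $\{0,s,1\}$.

**Proposition 4.1 (Dual reformulation).** For every $\mathbb P$,
$$
\mathcal R^{\rm acc}(\mathbb P)=\max_{\gamma\in\mathbb R^k}\mathbb P\psi^{\rm acc}_\gamma=\max_{\gamma\in\Gamma}\mathbb P\psi^{\rm acc}_\gamma .
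$$
Moreover, $-\kappa\le\psi^{\rm acc}_\gamma\le1$ for all $\gamma\in\Gamma$.

Hence $\mathcal R^{\rm acc}(\hat{\mathbb P}^N)$ is the value of a linear program with $N+k$ variables and $3N$ constraints. The auditor needs neither $\kappa$ nor a list of the patterns to solve it.

### 4.2. Sample Complexity

A bound based only on the range of the integrand would require order $\kappa^2$ samples. At an optimal $\gamma$, however, the integrand has a nonnegative mean and is at most one. Its variance is therefore $O(\kappa)$.

**Theorem 4.2 (Upper bound – Multiaccuracy).** If
$$
N\ge\frac{C\kappa}{\varepsilon^2}\Big(k\log(2\kappa)+\log\frac1\delta\Big),
$$
then $|\mathcal R^{\rm acc}(\hat{\mathbb P}^N)-\mathrm{dMA}(f)|\le\varepsilon$ with probability at least $1-\delta$.

### 4.3. Least Favorable Distributions

The factor $\kappa$ is necessary for every collection. A pattern of probability about $1/\kappa$ can offset a constant bias in the rest of the population. The auditor must then learn the label distribution of that rare pattern.

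**Theorem 4.3 (Lower bound).** Fix any collection, let $f\equiv1/2$, and let $\varepsilon\le1/24$. The following statements hold even if the auditor knows the law of $X$.

1. Estimating $\mathrm{dMA}(f)$, or $\mathcal R^{\rm cal}(\mathbb P)$, within $\varepsilon$ with probability $2/3$ requires $c\kappa/\varepsilon^2$ samples.
2. Distinguishing, with probability $2/3$, a multicalibrated $f$ from one with $\mathrm{dMA}(f)\ge\varepsilon$ requires $\kappa/(6\varepsilon)$ samples.

The second statement applies to every distance that lies between $\mathrm{dMA}$ and $\mathrm{dMC}$. Combining the two theorems with Proposition 3.3 answers the question of [6].

**Corollary 4.4 (Characterization).** For every collection and every $\varepsilon\le1/24$, the sample complexity of $\mathrm{dMA}$ lies between $c\kappa/\varepsilon^2$ and $Ck\kappa\log(2\kappa)/\varepsilon^2$. A family of collections has an auditor with time and samples polynomial in $k$ and $1/\varepsilon$ if and only if $\kappa$ is polynomially bounded in $k$. In particular:

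| Collection of $k$ groups | Sample complexity of $\mathrm{dMA}$ |
|---|---|
| Two attributes, intervals, or two laminar families | $O(k^2\log(2k)/\varepsilon^2)$ |
| Three attributes with $k/3$ values each | $\Omega(2^{k/3}/\varepsilon^2)$ |
| Worst case | $k^{(1/2+o(1))k}/\varepsilon^2$ |

The number of intersections does not explain these costs. Three attributes create only $(k/3)^3$ cells, and the worst case already occurs with $k+1$ cells.

## 5. Auditing the Distance to Multicalibration

### 5.1. Wasserstein Projection

Multicalibration imposes $k$ constraints at each score value. We reduce to finitely many values by the label-dependent rounding used for one group in [3]. Let $V_m=\{0,1/m,\dots,1\}$. A score in $V_m$ stays in place. Any other score is a convex combination $s=\sum_v\lambda_vv$ of its two neighbors in $V_m$. We send it to the neighbor $v$ with probability
$$
K_m(v\mid s,1)=\lambda_v\frac vs\quad\text{if }y=1,\qquad
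K_m(v\mid s,0)=\lambda_v\frac{1-v}{1-s}\quad\text{if }y=0.
$$
Let $\mathcal R_m(\mathbb P)$ be the distance from $\mathbb P$ to the members of $\mathcal F^{\rm cal}$ whose scores lie in $V_m$.

**Lemma 5.1 (Exact rounding).** The kernel $K_m$ maps $\mathcal F^{\rm cal}$ into itself. Consequently, $\mathcal R^{\rm cal}\le\mathcal R_m\le\mathcal R^{\rm cal}+1/m$.

For $\gamma=(\gamma_v)_{v\in V_m}$ with $\gamma_v\in\mathbb R^k$, define
$$
\psi_\gamma(s,a,y)=\min_{v\in V_m}\big\{|v-s|+(\gamma_v^\top a)(y-v)\big\}.
$$

**Proposition 5.2 (Dual reformulation).** For every $\mathbb P$, we have $\mathcal R_m(\mathbb P)=\max_\gamma\mathbb P\psi_\gamma$. The maximum is attained in $\Gamma^{V_m}$, and on this set $-\kappa\le\psi_\gamma\le1$.

Thus $\mathcal R_m(\hat{\mathbb P}^N)$ is the value of a linear program with $N+k(m+1)$ variables and $N(m+1)$ constraints. Letting $m\to\infty$ also shows that $\mathcal R^{\rm cal}$ is $(1+\kappa)$-Lipschitz in total variation. The projection therefore removes the discontinuity found in [6] without enlarging the collection of groups.

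### 5.2. Sample Complexity

The dual now has about $k/\varepsilon$ variables, so the argument for Theorem 4.2 would give the rate $\varepsilon^{-3}$. We recover $\varepsilon^{-2}$ by rounding to all dyadic grids at once.

**Theorem 5.3 (Upper bound – Multicalibration).** Let $m$ be the least power of two with $m\ge4/\varepsilon$. If
$$
N\ge\frac{C\kappa\log^3(1/\varepsilon)}{\varepsilon^2}\Big(k\log\frac{\kappa}{\varepsilon}+\log\frac1\delta\Big),
$$
then $|\mathcal R_m(\hat{\mathbb P}^N)-\mathcal R^{\rm cal}(\mathbb P)|\le\varepsilon$ with probability at least $1-\delta$.

By Theorem 4.3, the dependence on both $\kappa$ and $\varepsilon$ is optimal up to logarithms.

### 5.3. Deterministic Predictors

A transport plan may randomize and consult the label, whereas the predictors in Definition 2.2 may not. The two notions are still related when $X$ has no atoms. For scores in $V_m$, define the *halfspace error*
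$$
\mathcal H(\mathbb P)=\sup_{\gamma,\ \tau\in\mathbb R}\mathbb E\big[\operatorname{sgn}(\gamma_S^\top A-\tau)(Y-S)\big],
$$
where $\operatorname{sgn}(0)=1$.

**Proposition 5.4 (Atomless features).** Suppose that the law of $X$ has no atoms.

1. Every predictor satisfies $\mathrm{dMC}(f)\le4\kappa\sqrt{\mathcal R^{\rm cal}(\mathbb P)}$.
2. Every predictor with values in $V_m$ satisfies $\mathrm{dMC}(f)\le\mathcal H(\mathbb P)$.

By the first statement and Theorem 5.3, one can test $\mathrm{dMC}(f)=0$ against $\mathrm{dMC}(f)\ge\varepsilon$ with time and samples polynomial in $k$, $\kappa$ and $1/\varepsilon$. Conversely, Theorem 4.3 persists when each point of its construction is spread into an atomless law with the same pattern. On domains that allow this, efficient testing is again equivalent to a polynomial bound on $\kappa$.

## 6. Certifying and Minimizing the Distance

Unseen rare patterns can make the empirical projection much too large. The next result shows that, with constant probability, it is not too small. It also shows that a large value is useful even when it overstates the distance, because the dual solution reveals a way to improve the predictor.

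**Proposition 6.1 (Certificate and witness).** Let $f$ take values in $V_m$. Draw $B=\lceil13\log(2/\delta)\rceil$ independent samples of size $N$, and let $U$ be the largest of the $B$ values $\mathcal R_m(\hat{\mathbb P}^N)$. One can compute $U$ and a pair $(\gamma,\tau)$ in polynomial time such that, with probability at least $1-\delta$,
$$
\mathcal R^{\rm cal}(\mathbb P)\le U+\frac1N
\quad\text{and}\quad
\mathbb E\big[\operatorname{sgn}(\gamma_S^\top A-\tau)(Y-S)\big]\ge U-C\sqrt{\frac{km+\log(1/\delta)}N}.
$$

Neither bound involves $\kappa$. Maximizing the halfspace correlation directly is an agnostic learning problem that is believed to be intractable [5]. The linear program avoids this obstacle because it only has to find a correlated halfspace when the projection distance is large.

We insert this step into the boosting scheme of [11]. Set $m=\lceil4/\varepsilon\rceil$, let $g$ be $f$ rounded to the nearest point of $V_m$, and repeat the following steps.

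1. Apply Proposition 6.1 to $g$ with fresh data. If $U\le\varepsilon/2$, return $g$.
2. Otherwise, replace $g(x)$ by $g(x)+\frac1m\operatorname{sgn}(\gamma_{g(x)}^\top a(x)-\tau)$, truncated to $[0,1]$.

**Theorem 6.2 (Efficient post-processing).** Fix any collection, any distribution and any predictor $f$. With suitable sample sizes, the algorithm uses $k\varepsilon^{-5}\operatorname{polylog}(1/(\varepsilon\delta))$ observations and time polynomial in $k$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a predictor $g$ with
$$
\mathrm{dMA}(g)\le\mathcal R^{\rm cal}(\mathbb P_g)\le\varepsilon,\qquad
\mathbb E(Y-g(X))^2\le\mathbb E(Y-f(X))^2+\varepsilon/4,
$$
where $\mathbb P_g$ is the law of $(g(X),A,Y)$.

If $X$ has no atoms and the linear program is replaced by an exhaustive search over halfspaces, then the same number of observations yields $\mathrm{dMC}(g)\le\varepsilon$.

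In the worst case, therefore, producing a predictor at small distance takes super-exponentially fewer samples than measuring the distance of a given predictor.

## 7. Concluding Remarks and Broader Impact

We have shown that the imbalance of a collection governs the cost of auditing the distance to multiaccuracy and the Wasserstein distance to multicalibration. We have also shown that both distances can be made small at polynomial cost for every collection. These results have several limitations.

First, our upper and lower bounds differ by a factor of $k$ and by logarithms of $\kappa$ and $1/\varepsilon$. This affects neither the characterization of efficient auditing nor the leading exponent in the worst case.

Second, our upper bounds for $\mathrm{dMC}$ require atomless features. They provide a test rather than an additive estimate, and the variant of the algorithm that controls $\mathrm{dMC}$ is not computationally efficient. We have also not optimized the power of $\varepsilon$ in Theorem 6.2.

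Finally, the two outcomes of an audit deserve different degrees of trust. A small value of $U$ certifies a small distance for any collection. A large value from far fewer than $\kappa$ observations need not indicate a large distance. With enough observations for Proposition 6.1, it shows that the predictor can be improved, and it should be reported in those terms.

## Appendix A. Proofs

### A.1. Proofs of Section 3

*Proof of Lemma 3.1.* A predictor $g$ defines the plan $S'=g(X)$. Hence $\mathcal R^{\rm acc}\le\mathrm{dMA}$ and $\mathcal R^{\rm cal}\le\mathrm{dMC}$. The inclusion $\mathcal F^{\rm cal}\subseteq\mathcal F^{\rm acc}$ gives $\mathcal R^{\rm acc}\le\mathcal R^{\rm cal}$.

Conversely, take a plan with $\mathbb E[(Y-S')A]=0$ and set $g(X)=\mathbb E[S'\mid S,A]$. Then $\mathbb E[g(X)A]=\mathbb E[S'A]=\mathbb E[YA]$, so $g$ is multiaccurate. Jensen's inequality gives $\mathbb E|g(X)-S|\le\mathbb E|S'-S|$. ∎

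*Proof of Proposition 3.3.* By Cramer's rule, each $c_j$ in Definition 3.2 is a ratio of two $r\times r$ determinants whose columns are patterns restricted to $r\le k$ coordinates. The denominator is a nonzero integer. The numerator has absolute value at most one under total unimodularity, and at most $k^{k/2}$ in general by Hadamard's inequality. This proves both upper bounds.

For the worst case, take the matrix $M$ of Fact B.5 and a unit vector $e_i$ such that $M^{-1}e_i$ contains the large entry. Let $\mathcal A$ consist of $e_i$ and the columns of $M$. Then $\kappa\ge\|M^{-1}e_i\|_1$.

For three attributes, index the patterns by $(i,j,l)\in\{0,\dots,q-1\}^3$. Linear functions of the pattern have the form $h(i,j,l)=u_i+v_j+w_l$. Let $T$ consist of
$$
(0,0,0),\quad(1,0,0),\quad(i,0,i)\text{ and }(0,i,i)\ \ (1\le i\le q-1),\quad(i,i,i+1)\ \ (1\le i\le q-2).
$$
Suppose that $h$ vanishes on $T$. After shifting constants into $u$, we may assume that $v_0=w_0=0$. We then obtain successively that $u_0,u_1,w_1,v_1,w_2,u_2,v_2,\dots$ all vanish. Thus $T$ contains a basis of $\operatorname{span}\mathcal A$, and every linear $h$ satisfies $\max_{\mathcal A}|h|\le\kappa\max_T|h|$.

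Now take $u_0=v_0=w_0=0$ and $u_i=v_i=-w_i=2^{i-1}$ for $i\ge1$. Then $\max_T|h|=1$ and $h(q-1,q-1,0)=2^{q-1}$. ∎

*Proof of Lemma 3.4.* Among all $\theta\in[0,1]^{\mathcal A}$ with $\sum_a\theta_az_aa=b$, choose one that minimizes $\sum_a\theta_a|z_a|$. Put $w_a=\theta_az_a$. Let $\mathcal K$ be the cone of vectors $u$ that vanish outside the support of $w$ and satisfy $u_aw_a\ge0$ for all $a$.

No nonzero $u\in\mathcal K$ has $\sum_au_aa=0$. Otherwise, for small $t>0$, the vector $w-tu$ would be feasible and have a smaller $\ell_1$ norm. The polyhedron $\{u\in\mathcal K:\sum_au_aa=b\}$ is therefore bounded, and $w$ is a convex combination of its vertices.

A vertex $u$ is supported on linearly independent patterns. Extend them to a basis of $\operatorname{span}\mathcal A$ contained in $\mathcal A$. Write $b=\sum_at_aa$ with $\|t\|_1=\|b\|_{\mathcal A}$, and expand each $a$ in this basis. The result is a representation of $b$ with $\ell_1$ norm at most $\kappa\|t\|_1$, and it equals $u$ by uniqueness. By convexity, $\|w\|_1\le\kappa\|b\|_{\mathcal A}$. ∎

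### A.2. Proofs of Section 4

*Proof of Proposition 4.1.* Take any plan $S'$, feasible or not. Let $z_a=\mathbb E[(Y-S')\mathbb 1_{A=a}]$ and $b=\mathbb E[(Y-S')A]$, and let $\theta$ be given by Lemma 3.4.

If $z_a>0$, then $z_a\le z_a^+:=\mathbb E[(Y-S')\mathbb 1_{A=a,Y=1}]$. On the event $\{A=a,Y=1\}$, replace $S'$ by $Y$ independently with probability $\theta_az_a/z_a^+$. This lowers $z_a$ by $\theta_az_a$ and adds at most $\theta_az_a$ to the cost. If $z_a<0$, proceed symmetrically on $\{A=a,Y=0\}$.

The new plan is feasible, and its cost has grown by at most $\kappa\|b\|_{\mathcal A}$. Since feasible plans have $b=0$,
$$
\mathcal R^{\rm acc}(\mathbb P)=\inf_{S'}\big\{\mathbb E|S'-S|+\kappa\|b\|_{\mathcal A}\big\}
=\inf_{S'}\max_{\gamma\in\Gamma}\mathbb E\big[|S'-S|+(\gamma^\top A)(Y-S')\big].
$$
The attainable pairs $(\mathbb E|S'-S|,b)$ form a convex set, and $\Gamma$ is compact. By Fact B.4 we may exchange the infimum and the maximum. Pointwise minimization over $S'$ then gives $\max_{\gamma\in\Gamma}\mathbb P\psi^{\rm acc}_\gamma$.

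For any $\gamma\in\mathbb R^k$, every feasible plan costs at least $\mathbb P\psi^{\rm acc}_\gamma$. Enlarging $\Gamma$ to $\mathbb R^k$ therefore leaves the value unchanged. Finally, the choice $v=y$ gives $\psi^{\rm acc}_\gamma\le1$, and $|\gamma^\top a|\le\kappa$ gives $\psi^{\rm acc}_\gamma\ge-\kappa$. ∎

*Proof of Theorem 4.2.* For $\gamma\in\Gamma$, the function $\ell_\gamma=1-\psi^{\rm acc}_\gamma$ takes values in $[0,1+\kappa]$. It is a maximum of three affine functions of $\gamma$, so the class has pseudo-dimension $O(k)$ by Fact B.2. Apply Fact B.1 to $\ell_\gamma/(1+\kappa)$ with $\nu=1/(1+\kappa)$ and $\alpha=\varepsilon/4$. With probability at least $1-\delta$,
$$
\Delta_\gamma:=|\hat{\mathbb P}^N\ell_\gamma-\mathbb P\ell_\gamma|\le\alpha\big(\hat{\mathbb P}^N\ell_\gamma+\mathbb P\ell_\gamma+1\big)\qquad\text{for all }\gamma\in\Gamma.
$$
Suppose that $\gamma$ is optimal in Proposition 4.1 for either $\mathbb P$ or $\hat{\mathbb P}^N$. The corresponding mean of $\ell_\gamma$ is at most one, because distances are nonnegative. Hence $\Delta_\gamma\le\alpha(3+\Delta_\gamma)$, which gives $\Delta_\gamma\le4\alpha=\varepsilon$. Applying this to both optimizers shows that the two optimal values differ by at most $\varepsilon$. Lemma 3.1 completes the proof. ∎

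*Proof of Theorem 4.3.* If $\kappa=1$, place all mass on one point with a nonzero pattern and label mean $\theta$. Both distances equal $|\theta-1/2|$, and the claims are the standard bounds for a coin.

Let $\kappa>1$. There are distinct patterns $a_0,\dots,a_r$ such that $a_1,\dots,a_r$ are linearly independent, $a_0=\sum_jc_ja_j$, all $c_j\ne0$, and $\sum_j|c_j|=\kappa$. Choose points $x_j$ with these patterns. For $\beta\in(0,1/2]$ and $\theta\in[0,1]$, put $Z=\kappa+2\beta$ and define $\mathbb P_{\beta,\theta}$ as follows.

- The point $x_0$ has mass $2\beta/Z$ and label mean $\theta$.
- For $j\ge1$, the point $x_j$ has mass $|c_j|/Z$ and label mean $\frac12-\beta\operatorname{sgn}(c_j)$.

The law of $X$ does not depend on $\theta$. For $\theta=1$, we have $\mathbb E[(Y-\frac12)A]=\frac\beta Z(a_0-\sum_jc_ja_j)=0$. The constant predictor is then multicalibrated.

Next, choose $\gamma$ with $\gamma^\top a_j=-\operatorname{sgn}(c_j)$ for $j\ge1$, so that $\gamma^\top a_0=-\kappa$. At $x_j$ with $j\geq1$, the minimum defining $\psi^{\rm acc}_\gamma$ is attained at $v=1/2$, and its conditional mean is $\beta$. At $x_0$ it is attained at $v=0$, and its conditional mean is $\frac12-\kappa\theta$. Since $Z\le\kappa+1$, Proposition 4.1 gives
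$$
\mathcal R^{\rm acc}(\mathbb P_{\beta,\theta})\ge\frac{\beta(\kappa+1-2\kappa\theta)}Z\ge\beta(1-2\theta)\qquad\text{for }\theta\le\tfrac12. \tag{1}
$$

For the second claim, compare $\mathbb P_{\varepsilon,1}$ with $\mathbb P_{\varepsilon,0}$. The latter has $\mathrm{dMA}\ge\varepsilon$ by (1). Their $N$-fold products are within total variation $2\varepsilon N/\kappa$, and a successful test requires total variation at least $1/3$.

For the first claim, fix $\beta=1/2$, and let $R(\theta)$ be either of the two distances. We have $\mathbb P_{\beta,\the}=\theta\mathbb P_{\beta,1}+(1-\theta)\mathbb P_{\beta,0}$. Leaving the first component in place and moving the scores of the second to their labels shows that $R(\theta)\le(1-\theta)/2$. Together with (1), this yields
$$
R(1/8)-R(1/2)\ge\tfrac38-\tfrac14=\tfrac18 .
$$
Divide $[1/8,1/2]$ into $\lfloor1/(24\varepsilon)\rfloor$ equal intervals. Each has length at most $18\varepsilon$, and across one of them $R$ changes by at least $3\varepsilon$.

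The laws at the two endpoints of this interval differ only at $x_0$, whose mass is below $1/\kappa$. Their Kullback–Leibler divergence is thus at most $C\varepsilon^2/\kappa$. An $\varepsilon$-accurate estimator distinguishes them, so Pinsker's inequality forces $N\ge c\kappa/\varepsilon^2$. ∎

The model of [6] requires the law of $X$ to have full support. This can be arranged by mixing in an arbitrarily small multiple of a fully supported law with fair-coin labels. Both distances are Lipschitz in total variation, so only the constants are affected.

### A.3. Proofs of Section 5

*Proof of Lemma 5.1.* For both labels we have $K_m(v\mid s,y)(y-v)=\varphi_v(s)(y-s)$. Here $\varphi_v(s)=\mathbb 1_{s=v}$ for $s\in V_m$, and otherwise
$$
\varphi_v(s)=\lambda_v\frac{v(1-v)}{s(1-s)},
$$
with $\lambda_v=0$ unless $v$ is a neighbor of $s$. Concavity of $v(1-v)$ gives $0\le\varphi_v\le1$.

For $\mathbb Q\in\mathcal F^{\rm cal}$, the residual at $v$ after rounding is therefore $\mathbb E_{\mathbb Q}[\varphi_v(S)(Y-S)A]=0$. Rounding moves each score by at most $1/m$, which proves the inequalities. ∎

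*Proof of Proposition 5.2.* For a plan with values in $V_m$, let $b_v=\mathbb E[(Y-v)A\mathbb 1_{S'=v}]$. Apply the repair from the proof of Proposition 4.1 separately on each event $\{S'=v\}$. Repaired mass receives the score $Y\in V_m$, where its residual is zero. The separate repairs therefore do not interfere, and
$$
\mathcal R_m(\mathbb P)=\inf_{S'}\Big\{\mathbb E|S'-S|+\kappa\sum_v\|b_v\|_{\mathcal A}\Big\}.
$$
The rest of that proof applies with $\Gamma^{V_m}$ in place of $\Gamma$. ∎

To prove Theorem 5.3, we first treat samples from an exactly multicalibrated law.

**Lemma A.1 (Projection under the null hypothesis).** Let $\mathbb Q\in\mathcal F^{\rm cal}$ and $m=2^J$ with $J\ge1$. If
$$
N\ge C\kappa J^2m^2\big(k\log(2J)\log(2m\kappa)+\log(J/\delta)\big),
$$
then $\mathcal R_m(\hat{\mathbb Q}^N)\le2/m$ with probability at least $1-\delta$.

*Proof.* For $\gamma\in\Gamma^{V_m}$ and $1\le j\le J$, define
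$$
L_j(s,a,y)=\sum_{v\in V_{2^j}}K_{2^j}(v\mid s,y)\,(\gamma_v^\top a)(y-v).
$$
Then $|L_j|\le\kappa$, and $\mathbb QL_j=0$ by Lemma 5.1. Bounding the minimum in $\psi_\gamma$ by an average over the rounding kernel gives $\psi_\gamma\le2^{-j}+L_j$. Set
$$
M_0=1,\qquad M_j=\min\{M_{j-1},\,2^{-j}+L_j\},\qquad D_j=M_{j-1}-M_j.
$$
It follows that
$$
\psi_\gamma\le M_J,\qquad \mathbb QM_j\le2^{-j},\qquad 0\le D_j\le1+\kappa .
$$

The function $D_j$ depends only on the $k(2^j+1)$ coordinates of $(\gamma_v)_{v\in V_{2^j}}$. It is the positive part of a minimum of $j$ affine functions of these coordinates. By Fact B.2, its class has pseudo-dimension at most $Ck2^j\log(2j)$.

Let $\eta=1/(14Jm)$. For each $j$, apply Fact B.1 to $D_j/(1+\kappa)$ with
$$
\nu_j=\frac{2^{-j}}{1+\kappa},\qquad\alpha_j=\eta2^j\le\frac1{14},
$$
and failure probability $\delta/J$. We have $(\alpha_j^2\nu_j)^{-1}=(1+\kappa)\eta^{-2}2^{-j}$, and the factor $2^{-j}$ cancels the growth of the pseudo-dimension. The assumed sample size therefore suffices for every $j$. After rearranging, with probability at least $1-\delta$, all $j$ and $\gamma$ satisfy
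$$
\mathbb QD_j-\hat{\mathbb Q}^ND_j\le2\eta2^j\big(2\hat{\mathbb Q}^ND_j+2^{-j}\big). \tag{2}
$$

Work on this event, and let $\gamma\in\Gamma^{V_m}$ be optimal for $\hat{\mathbb Q}^N$. Then $\hat{\mathbb Q}^NM_j\ge\hat{\mathbb Q}^N\psi_\gamma\ge0$ for all $j$. We claim that
$$
e_j:=\hat{\mathbb Q}^NM_j-\mathbb QM_j\le14\eta j .
$$
This holds for $j=0$. If it holds for $j-1$, then $e_{j-1}\le1/m\le2^{-j}$, and hence
$$
\hat{\mathbb Q}^ND_j\le\hat{\mathbb Q}^NM_{j-1}=\mathbb QM_{j-1}+e_{j-1}\le3\cdot2^{-j}.
$$
Now (2) gives $e_j-e_{j-1}=\mathbb QD_j-\hat{\mathbb Q}^ND_j\le14\eta$, which proves the claim. We conclude that
$$
\mathcal R_m(\hat{\mathbb Q}^N)\le\hat{\mathbb Q}^NM_J\le2^{-J}+14\eta J=2/m.\qquad∎
$$

*Proof of Theorem 5.3.* Choose a plan $S'$ whose target $\mathbb Q$ lies in $\mathcal F^{\rm cal}$ and whose cost is at most $\mathcal R^{\rm cal}(\mathbb P)+\varepsilon/4$. Apply it independently to each observation. Since every $\psi_\gamma$ is 1-Lipschitz in $s$,
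$$
\mathcal R_m(\hat{\mathbb P}^N)\le\frac1N\sum_{i=1}^N|S_i'-S_i|+\mathcal R_m(\hat{\mathbb Q}^N).
$$
Hoeffding's inequality bounds the first term by $\mathcal R^{\rm cal}(\mathbb P)+\varepsilon/2$, and Lemma A.1 bounds the second by $\varepsilon/2$. Each bound fails with probability at most $\delta/3$.

For the other direction, let $\gamma\in\Gamma^{V_m}$ be optimal for $\mathbb P$. The variable $1-\psi_\gamma$ lies in $[0,1+\kappa]$ and has mean at most one, so its variance is at most $1+\kappa$. By Bernstein's inequality, with probability at least $1-\delta/3$,
$$
\mathcal R_m(\hat{\mathbb P}^N)\ge\hat{\mathbb P}^N\psi_\gamma\ge\mathcal R_m(\mathbb P)-\varepsilon\ge\mathcal R^{\rm cal}(\mathbb P)-\varepsilon.\qquad∎
$$

The remaining proofs use the function $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$. For all real $t$ and $\rho$,
$$
\min\{|\rho|,\,t\rho\}\le\operatorname{clip}(t)\,\rho=\frac12\int_{-1}^1\operatorname{sgn}(t-\tau)\,\rho\,d\tau. \tag{3}
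$$
The inequality is immediate for $|t|\le1$. For $|t|>1$, the middle term equals $|\rho|$ if $t\rho\ge0$, and it equals $-|\rho|\ge t\rho$ otherwise.

*Proof of Proposition 5.4.* Suppose first that $f$ takes finitely many values. Let $p(x)=\mathbb E[Y\mid X=x]$ and $\rho=p(X)-S$. Call a function $w:\mathcal X\to[0,1]$ *admissible* if $\mathbb E[w\rho A\mathbb 1_{S=v}]=0$ for every value $v$.

By Fact B.6, we can replace an admissible $w$ by the indicator of a set $E$ without changing these integrals or $\mathbb E[w|\rho|]$. Let $g=f$ on $E$ and $g=p$ elsewhere. For every bounded function $u$,
$$
\mathbb E\big[u(g(X))(Y-g(X))A\big]=\sum_vu(v)\,\mathbb E[\mathbb 1_E\,\rho A\mathbb 1_{S=v}]=0.
$$
Thus $g$ is multicalibrated, and
$$
\mathrm{dMC}(f)\le\inf_{w\text{ admissible}}\mathbb E[(1-w)|\rho|]. \tag{4}
$$

The attainable vectors of integrals form a compact convex set by Fact B.6. By Fact B.4, the right side of (4) therefore equals $\sup_\gamma\mathbb E\min\{|\rho|,(\gamma_S^\top A)\rho\}$. Inequality (3) and the identity $\mathbb E[Y-S\mid X]=\rho$ bound this by $\mathcal H(\mathbb P)$. This proves the second claim.

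For the first claim, fix a value $v$ and apply Lemma 3.4 to $z_a=\mathbb E[\rho\mathbb 1_{S=v,A=a}]$. For each $a$ with $z_a\ne0$, let $E_{v,a}=\{S=v,\,A=a,\,\rho z_a>0\}$. On this event set
$$
1-w=\frac{\theta_a|z_a|}{\mathbb E[|\rho|\mathbb 1_{E_{v,a}}]}\in[0,1].
$$
Do this for every $v$, and set $w=1$ elsewhere. The resulting $w$ is admissible, so (4) gives
$$
\mathrm{dMC}(f)\le\kappa\sum_v\big\|\mathbb E[(Y-v)A\mathbb 1_{S=v}]\big\|_{\mathcal A}. \tag{5}
$$

Now let $f$ be arbitrary. Take $h>0$ with $h^2>\mathcal R^{\rm cal}(\mathbb P)$, and a plan $S'$ into $\mathcal F^{\rm cal}$ of cost at most $h^2$. As in [3], cut $[0,1]$ by a randomly shifted grid of width $h$, and let $\pi$ map each cell to its midpoint. For some shift, $\pi(S)\ne\pi(S')$ with probability at most $\mathbb E|S-S'|/h\le h$.

We have $\mathbb E[(Y-S')A\mathbb 1_{\pi(S')=v}]=0$ for every $v$, and $\|A\|_{\mathcal A}\le1$. Subtracting this vanishing expectation gives
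$$
\sum_v\big\|\mathbb E[(Y-v)A\mathbb 1_{\pi(S)=v}]\big\|_{\mathcal A}\le h+2\Pr\big(\pi(S)\ne\pi(S')\big)\le3h.
$$
Applying (5) to $\pi\circ f$ yields $\mathrm{dMC}(f)\le h+3\kappa h\le4\kappa h$. It remains to let $h^2$ decrease to $\mathcal R^{\rm cal}(\mathbb P)$. ∎

### A.4. Proofs of Section 6

*Proof of Proposition 6.1.* Let $\gamma^\star$ be optimal for $\mathcal R_m(\mathbb P)$. The variable $1-\psi_{\gamma^\star}$ is nonnegative and has mean at most one. By Fact B.3, each sample satisfies
$$
\mathcal R_m(\hat{\mathbb P}^N)\ge\hat{\mathbb P}^N\psi_{\gamma^\star}>\mathcal R_m(\mathbb P)-1/N
$$
with probability at least $1/13$. All $B$ samples fail with probability at most $(12/13)^B\le\delta/2$. Since $\mathcal R_m\ge\mathcal R^{\rm cal}$, the first inequality follows.

Let $\gamma$ solve the linear program on the sample that attains $U$. The choices $v=Y$ and $v=S$ show that
$$
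\psi_\gamma\le\min\{|Y-S|,\ (\gamma_S^\top A)(Y-S)\}.
$$
By (3), some $\tau$ has empirical correlation $\hat{\mathbb P}^N[\operatorname{sgn}(\gamma_S^\top A-\tau)(Y-S)]\ge U$. It can be found by checking $N+1$ thresholds.

By Fact B.2, the functions $\operatorname{sgn}(\gamma_s^\top a-\tau)(y-s)$ form a class of pseudo-dimension $O(km)$. Apply the additive form of Fact B.1 to each of the $B$ samples, with failure probability $\delta/(2B)$. This gives the second inequality. ∎

*Proof of Theorem 6.2.* Run at most $m^2+1$ rounds. In each round use the confidence parameter $\delta'=\delta/(m^2+1)$ and the sample size $N=\lceil C\varepsilon^{-2}(km+\log(1/\delta'))\rceil$. Choose $C$ so that both error terms in Proposition 6.1 are at most $\varepsilon/4$. The data are fresh in each round, so the proposition holds in all rounds with probability at least $1-\delta$.

If the algorithm stops, then $\mathcal R^{\rm cal}(\mathbb P_g)\le\varepsilon/2+1/N\le\varepsilon$. Otherwise, the sign $\sigma=\operatorname{sgn}(\gamma_{g(X)}^\top A-\tau)$ satisfies $\mathbb E[\sigma(Y-g(X))]\ge\varepsilon/4\ge1/m$. Hence
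$$
\mathbb E\Big(Y-g(X)-\frac\sigma m\Big)^2\le\mathbb E(Y-g(X))^2-\frac1{m^2}.
$$
Truncation keeps the values in $V_m$ and cannot increase the loss. The loss starts at most at one, so there are at most $m^2$ updates. The initial rounding raises the loss by at most $1/m\le\varepsilon/4$.

The algorithm uses at most $(m^2+1)BN$ observations. It solves at most $(m^2+1)B$ linear programs, each of polynomial size with coefficients of $O(\log m)$ bits.

For the last statement, let $U=\mathcal H(\hat{\mathbb P}_g^N)$, and let $(\gamma,\tau)$ attain it. By the same uniform deviation bound, every update makes the progress shown above, and $\mathcal H(\mathbb P_g)\le3\varepsilon/4$ at termination. Proposition 5.4 then gives $\mathrm{dMC}(g)\le\varepsilon$. ∎

## Appendix B. Auxiliary Results

**Fact B.1 (Relative deviations [14]).** Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$. Let $\alpha\in(0,1)$ and $\nu\in(0,1/2]$. If $N\ge C\alpha^{-2}\nu^{-1}(d\log(1/\nu)+\log(1/\delta))$, then with probability at least $1-\delta$ every $\varphi$ in the class satisfies
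$$
|\hat{\mathbb P}^N\varphi-\mathbb P\varphi|\le\alpha(\hat{\mathbb P}^N\varphi+\mathbb P\varphi+\nu).
$$
Taking $\nu=1/2$ gives the additive bound $C\sqrt{(d+\log(1/\delta))/N}$.

**Fact B.2 (Pseudo-dimension).** Consider functions $\varphi_\gamma$ indexed by $\gamma\in\mathbb R^D$. Suppose that, for each point $\xi$ and each threshold $t$, the signs of $r$ affine functions of $\gamma$ determine whether $\varphi_\gamma(\xi)>t$. Then the pseudo-dimension is at most $CD\log(2r)$. Indeed, for $n\ge D$, any $nr$ affine functions on $\mathbb R^D$ have at most $(Cnr/D)^D$ sign patterns, whereas shattering $n$ points requires $2^n$.

**Fact B.3 (Feige's inequality [9]).** If $T$ is a sum of independent nonnegative random variables, each with mean at most one, then $\Pr(T<\mathbb ET+1)\ge1/13$.

**Fact B.4 (Minimax theorem).** Consider a bi-affine function on a product of two nonempty finite-dimensional convex sets, one of which is compact. The infimum over one set and the supremum over the other can be exchanged.

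**Fact B.5 (Anti-Hadamard matrices [1]).** There are invertible matrices $M\in\{0,1\}^{k\times k}$ such that $M^{-1}$ has an entry of absolute value $k^{(1/2+o(1))k}$.

**Fact B.6 (Lyapunov's theorem).** Let $\mu$ be an atomless probability measure and $\varphi$ an integrable function with values in $\mathbb R^D$. The set $\{\int w\varphi\,d\mu:0\le w\le1\}$ is compact and convex, and each of its points is attained by an indicator function $w$.

## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79, 1997.

[2] J. Blanchet, Y. Kang and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*, 56, 2019.

[3] J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.

[4] N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

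[5] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[6] N. Derhake, S. Devic, D. Hansen, K. Liu and V. Sharan. Auditability and the landscape of distance to multicalibration. arXiv:2509.16930, 2025.

[7] C. Dwork, C. Hays, N. Immorlica, J. C. Perdomo and P. Tankala. From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. Preprint, 2024.

[8] F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. *Surveys in Combinatorics*, 2022.

[9] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 35, 2006.

[10] P. Gopalan, K. Stavropoulos, K. Talwar and P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015, 2026.

[11] Ú. Hébert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

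[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[13] M. P. Kim, A. Ghorbani and J. Zou. Multiaccuracy: Black-box post-processing for fairness in classification. *AIES*, 2019.

[14] Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 62, 2001.

[15] M. Qiao. Computational and statistical hardness of calibration distance. arXiv:2603.18391, 2026.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[17] B. Taskesen, J. Blanchet, D. Kuhn and V. A. Nguyen. A statistical test for probabilistic fairness. arXiv:2012.04800, 2020.
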